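# The Exact Cost of a Large Step Size: A Dual Stability Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schaipp, Gower and Taylor measure the step-size sensitivity of a stochastic method by a one-step quantity, the stability index. We ask whether a smaller index really means a smaller error, and whether any one-step quantity determines that error. The first answer is no: among power models, which include SPS, NGN and the Lambert-W step, the index ranks the methods in reverse order for large step sizes. The second answer is yes. A dual index gives the exact worst-case long-run error of every continuous rule that damps the SGD step according to the sample loss and gradient norm. This holds for non-negative convex losses that are Lipschitz, smooth, or both. On Lipschitz losses with step size $\alpha$, the error grows like $\alpha^{1/2}$ for SPS, $\alpha^{2/3}$ for NGN and $\alpha$ for the Lambert-W step.

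## 1 Introduction

The stochastic Polyak step size (SPS) and the non-negative Gauss-Newton step (NGN) tolerate learning rates at which SGD fails. Schaipp et al. (2026) explain this through model-based optimization. For a model $f_x(\cdot,s)$ of the sample loss, they define the *stability index*

$$\delta_t=f(x_t,s_t)-\min_y\Big\{f_{x_t}(y,s_t)+\tfrac1{2\alpha}\|y-x_t\|^2\Big\}.$$

If the model is convex and lies below the loss, $\mathbb E[\delta_t]$ is the variance term of their convergence bound. They show that SPS, NGN and a family of generalizations, including a new Lambert-W step, have an index no larger than that of SGD.

This does not yet tell us how the error grows with $\alpha$. The index enters only an upper bound, and it is evaluated along each method's own trajectory. Moreover, the NGN-type models need not lie below the loss. We therefore look for a converse: a one-step quantity that determines the worst-case error exactly.

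**Summary and contributions.**

- We define a *dual stability index* and prove that **it determines the worst-case long-run error of every rule in a large class** (Theorem 3.4). No monotonicity or model structure is assumed. The main step is to turn any one-step configuration into a fixed finite-sum problem on which the corresponding loss level persists.
- We evaluate this error for all power models on Lipschitz losses (Theorem 4.2). Its growth exponent in $\alpha$ is $1/2$, $2/3$ or $1$, with NGN at the transition. For both large and small $\alpha$, **a smaller stability index comes with a larger error**.
- We find an optimal rule in the class. On Lipschitz losses it is SPS, and no other rule is optimal for all problem constants (Lemma 4.1).
- On $L$-smooth losses, the worst-case error of the Lambert-W step is finite if and only if $\alpha L<(2+\sqrt3)e^{1+\sqrt3}\approx57.3$ (Theorem 4.3).

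**Limitations.** We treat a constant $\alpha$ and scalar rules without memory, which excludes momentum and exact proximal steps. The upper bound holds at every horizon, but we prove it exact only in the long run. The hard problems depend on $\alpha$, and their dimension and burn-in time are very large. All results concern the worst case, and we report no experiments.

**Setup and background.** We minimize $f(x)=\mathbb E_s[f(x,s)]$ over $\mathbb R^d$, where $s$ takes finitely many values. Fix $G,L\in(0,\infty]$; the value $\infty$ drops the corresponding requirement, and $1/\infty=0$. We assume:

**(H1)** Every $f(\cdot,s)$ is convex, non-negative, $G$-Lipschitz and $L$-smooth, and $f$ has a minimizer $x_\star$.

Known lower bounds on the sample losses are taken to be subtracted already. Thus $f_\star=f(x_\star)$ is the sum of the interpolation constant and the lower-bound estimation error of Schaipp et al.

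Let $s_t$ be i.i.d. samples and $f_t=f(x_t,s_t)$. Let $g_t\in\partial f(x_t,s_t)$ be given by a fixed selection, with $g_t=0$ when $f_t=0$. We study

$$x_{t+1}=x_t-\alpha\,h(f_t,\|g_t\|)\,g_t. \tag{1}$$

The *rule* $h$ may depend on $\alpha$. We set $h(0,0)=1$ and assume:

**(H2)** The map $h:(0,\infty)\times[0,\infty)\to[0,1]$ is continuous, and $h(r,0)=1$.

The last condition puts all rules on the same scale: they act like SGD on nearly flat samples. Examples are SGD ($h=1$), SPS ($h=\min\{1,r/(\alpha g^2)\}$), NGN ($h=(1+\alpha g^2/(2r))^{-1}$) and gradient clipping.

For $\sigma>0$, the *error floor* of a rule is

$$\Omega:=\sup\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E[f(x_t)-f_\star].$$

The supremum runs over all dimensions, starting points and problems satisfying (H1) with $f_\star\le\sigma^2$.

**Notation.** The scalars $r$ and $g$ stand for a loss value and a gradient norm. We write $u_+=\max\{u,0\}$, $D=\|x_1-x_\star\|$ and $\bar x_T=\frac1T\sum_{t\le T}x_t$.

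## 2 Related Work

**Model-based and adaptive methods.** The model-based framework was developed by Asi and Duchi (2019) and Davis and Drusvyatskiy (2019). Upper bounds on smooth losses are due to Loizou et al. (2021) for SPS and to Orvieto and Xiao (2024) for NGN. For SPS on Lipschitz losses, Orabona and D'Orazio (2025, Thm. 3) prove

$$\frac1T\sum_{t=1}^T\mathbb E f(x_t)\le \frac{D^2}{\alpha T}+2f_\star+\frac{GD}{\sqrt T}+G\sqrt{2\alpha f_\star}.$$

The $\sqrt\alpha$ upper bound is therefore theirs. They also give examples of non-convergence, and Orvieto et al. (2022) exhibit the bias of SPS. We add the exact worst case, and show that no rule satisfying (H2) improves on it.

**Dual views of the update.** Measuring an online update by its dual progress goes back to Shalev-Shwartz and Singer (2007). Chen and Orabona (2023) apply this idea to truncated models and inexact implicit steps. Our upper bound is an argument of this kind; the new part is its converse.

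**Exact worst cases.** Performance estimation (Drori and Teboulle, 2014) gives tight bounds for prescribed step sizes. For SGD on smooth problems, Cortild et al. (2025) obtain optimal bias terms, and Grimmer and Shen (2026) obtain exact last-iterate bounds under bounded variance. Cesari and Colomboni (2026) show that the order $\alpha G^2$ is unavoidable for methods based on lower models when $f_\star$ is unrestricted. Bounding $f_\star$ is what separates the methods here. We know of no earlier exact result for a general class of loss-dependent rules.

Our construction uses Huber functions and orthogonal directions, which are standard in this literature, and an exponential drift argument in the style of Hajek (1982).

## 3 Theoretical Analysis

We assume (H1) and (H2) throughout. We use two standard facts about a convex $L$-smooth function $\phi\ge0$ (Nesterov, 2018, Sec. 2.1):

$$\phi(u)\ge\phi(x)+\langle\nabla\phi(x),u-x\rangle+\tfrac1{2L}\|\nabla\phi(u)-\nabla\phi(x)\|^2,\qquad \|\nabla\phi\|^2\le2L\phi. \tag{2}$$

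In particular, $(f_t,\|g_t\|)$ always lies in

$$K=\{(0,0)\}\cup\{(r,g):r>0,\ 0\le g\le G,\ g^2\le2Lr\}.$$

For $\lambda\ge1$ and $h=h(r,g)$, the **dual stability index** is

$$\boxed{\hat\delta_\lambda(r,g):=(1-h)\,r+\frac{\alpha}{2}h^2g^2-h\Big(1-\frac h\lambda\Big)\frac{g^2}{2L}.}$$

We call $P_\lambda:=r-\hat\delta_\lambda$ the *progress*. For $b\ge0$, define

$$V(b):=\sup\big\{\mathbb E[r]\ :\ \mathbb E[P_\lambda(r,g)]\le\lambda b\ \text{ for all }\lambda\ge1\big\}, \tag{3}$$

where the supremum is over finitely supported distributions on $K$. This problem involves one step and two scalar variables.

The name comes from the case $L=\infty$. There $\lambda$ drops out of the index, and

$$P_\lambda=\min_y\Big\{h\,\big(f_t+\langle g_t,y-x_t\rangle\big)+\tfrac1{2\alpha}\|y-x_t\|^2\Big\}$$

is the dual objective of the SPS subproblem at the multiplier $h$. Any non-negative convex model with value $f_t$ and subgradient $g_t$ at $x_t$ lies above the truncated model of SPS. For such models,

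$$\delta_t\ \le\ \delta_t^{\rm SPS}\ \le\ \hat\delta_\lambda(f_t,\|g_t\|).$$

Departing from SPS thus moves the two indices in opposite directions.

**Lemma 3.1.** *For $0\le b\le b'$ and $\theta\in(0,1]$, we have $V(b')\ge V(b)+b'-b$ and $V(\theta b)\ge\theta V(b)$.*

*Proof.* Take a distribution that is feasible for $b$, and note that $P_\lambda(r,0)=r$. For the first claim, mix in the atom $((b'-b)/\varepsilon,0)$ with weight $\varepsilon$ and let $\varepsilon\to0$. For the second, mix in $(0,0)$ with weight $1-\theta$. ∎

### 3.1 Upper Bound

**Lemma 3.2.** *For every $\lambda\ge1$,*

$$P_\lambda(f_t,\|g_t\|)\le\lambda f(x_\star,s_t)+\frac{\|x_t-x_\star\|^2-\|x_{t+1}-x_\star\|^2}{2\alpha}.$$

*Proof.* Let $r_\star=f(x_\star,s_t)$ and $g_\star=\nabla f(x_\star,s_t)$. If $L=\infty$, omit all terms with $1/L$. By (1) and (2), the right-hand side equals

$$\lambda r_\star+h\langle g_t,x_t-x_\star\rangle-\tfrac\alpha2h^2\|g_t\|^2\ \ge\ hf_t-\tfrac\alpha2h^2\|g_t\|^2+(\lambda-h)r_\star+\tfrac h{2L}\|g_t-g_\star\|^2.$$

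Now use $r_\star\ge\|g_\star\|^2/(2L)$ and

$$(\lambda-h)\|g_\star\|^2+h\|g_t-g_\star\|^2\ge h(1-h/\lambda)\|g_t\|^2.\qquad∎$$

**Theorem 3.3 (Finite-time bound).** *For every $T\ge1$,*

$$\mathbb E f(\bar x_T)\le\frac1T\sum_{t=1}^T\mathbb E f(x_t)\le V\Big(f_\star+\frac{D^2}{2\alpha T}\Big).$$

*Proof.* The first inequality is Jensen's. For the second, draw $t$ uniformly from $\{1,\dots,T\}$. The law of $(f_t,\|g_t\|)$ is finitely supported. Summing Lemma 3.2 and using $\lambda\ge1$ shows that it is feasible in (3) for $b=f_\star+D^2/(2\alpha T)$. Finally, $\mathbb Ef_t=\mathbb Ef(x_t)$. ∎

### 3.2 Converse

The bound above ignores how one step constrains the next. Our main result is that this loses nothing in the long run.

**Theorem 3.4 (Exact error floor).** *For every $\sigma>0$,*

$$\boxed{\Omega=V(\sigma^2)-\sigma^2.}$$

*Moreover, for every $R<V(\sigma^2)$ there is a problem satisfying (H1) with $f_\star\le\sigma^2$ on which the iterates started at $x_1=0$ satisfy*

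$$\liminf_{t\to\infty}\mathbb Ef(x_t)\ge R,\qquad\liminf_{T\to\infty}\mathbb Ef(\bar x_T)\ge R. \tag{4}$$

So neither the last iterate nor the averaged iterate avoids the floor.

The proof starts from one-dimensional losses. A step of length $a$ from the point $c$ towards the origin reduces half the squared distance by $ac-a^2/2$. The next lemma says that if this reduction is below $\alpha b$ on average, then raising $f_\star$ by about $b$ is enough to stop the loss from decreasing.

**Lemma 3.5 (Lifting).** *Let $G'<G$ and $L'<L$. For $i=1,\dots,m$, let $\ell_i:\mathbb R\to[0,\infty)$ be convex, non-decreasing, $G'$-Lipschitz and $L'$-smooth. Let $c_i>0$ satisfy $\ell_i'(c_i)>0$, and let the weights $\pi_i>0$ sum to one. Put*

$$a_i=\alpha\,h\big(\ell_i(c_i),\ell_i'(c_i)\big)\,\ell_i'(c_i),\qquad\kappa_i=a_ic_i-\tfrac12a_i^2.$$

*Suppose that $b>0$ and $\sum_i\pi_i\kappa_i<\alpha b$. Then for every $\varepsilon>0$ there is a problem satisfying (H1) with*

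$$f_\star\le\sum_i\pi_i\ell_i(0)+b+\varepsilon,$$

*on which (4) holds from $x_1=0$ with $R=\sum_i\pi_i\ell_i(c_i)-\varepsilon$.*

The proof is in Appendix A.1. It uses three kinds of samples:

1. Most samples present some $\ell_i$ along a random coordinate direction. A slowly moving coordinate keeps the argument near $c_i$.
2. A rare, nearly flat sample receives almost the full step size $\alpha$. It cancels the progress in the slow coordinate.
3. A still rarer sample returns the slow coordinate to the target level after an escape. Returns are exponentially more likely than escapes, so the behavior of $h$ at other loss levels does not matter.

*Proof of Theorem 3.4.* Let $e=D^2/(2\alpha T)$. By Lemma 3.1,

$$V(f_\star+e)-f_\star\le V(\sigma^2+e)-\sigma^2\le(1+e/\sigma^2)V(\sigma^2)-\sigma^2.$$

Theorem 3.3 then gives $\Omega\le V(\sigma^2)-\sigma^2$. The reverse inequality follows from (4), which we now prove.

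By Lemma 3.1, there are $0<b_0<b_1<b_2<\sigma^2$ and a distribution feasible for $b_0$ with $\mathbb E[r]>R$. Denote its atoms by $(r_i,g_i)$ and its weights by $\pi_i$.

We first create some slack. Replace an atom $(0,0)$ by $(r,0)$ with small $r>0$. Then perturb the atoms, and replace $L$ by a finite $L'<L$ with $1/L'$ close to $1/L$, so that

$$0<g_i<G,\qquad g_i^2<2L'r_i.$$

The progress is affine in $1/\lambda\in(0,1]$, with coefficients continuous in $(r,g,1/L)$ for $r>0$. For small perturbations we therefore keep $\mathbb E[r]>R$ and $\mathbb E[P_\lambda]\le\lambda b_1$ for all $\lambda\ge1$, where $P_\lambda$ now uses $L'$.

Let $h_i=h(r_i,g_i)$ and set

$$B=\sum_i\pi_i\frac{h_i^2g_i^2}{2L'},\qquad\lambda=\max\{1,\sqrt{B/b_1}\}.$$

Let $H_i(u)=\int_0^u\min\{L'v_+,g_i\}\,dv$ be the one-sided Huber function, and define

$$\ell_i(u)=H_i\Big(u+\frac{h_ig_i}{\lambda L'}\Big),\qquad c_i=\frac{r_i}{g_i}+\frac{g_i}{2L'}-\frac{h_ig_i}{\lambda L'}.$$

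Since $r_i/g_i>g_i/(2L')$, we have $c_i>0$, $\ell_i(c_i)=r_i$ and $\ell_i'(c_i)=g_i$. Substitution gives

$$\ell_i(0)=\frac{h_i^2g_i^2}{2\lambda^2L'},\qquad\frac{\kappa_i}\alpha=P_\lambda(r_i,g_i)-\lambda\ell_i(0).$$

Hence $\sum_i\pi_i\ell_i(0)=B/\lambda^2\le b_1$, and

$$\frac1\alpha\sum_i\pi_i\kappa_i\le\lambda\Big(b_1-\frac B{\lambda^2}\Big)=b_1-\frac B{\lambda^2}.$$

The equality holds because either $\lambda=1$ or the bracket vanishes. Apply Lemma 3.5 with $G'=\max_ig_i$, $b=b_2-B/\lambda^2$ and a small $\varepsilon$. ∎

> **Takeaway:** The worst-case long-run error of a rule can be computed from a single step, using the dual index.

## 4 Model Choices

We now solve (3) for specific rules. We write $A=\alpha G^2$. The proofs of the numbered statements are in Appendix A.2.

### 4.1 Linear Model (SGD)

For $L=\infty$, both indices equal $\alpha g^2/2$, and $\Omega=A/2$.

The case $G=\infty$, $L<\infty$ shows why $\lambda$ is needed. If $\alpha L<2$, the choice $\lambda=2/(2-\alpha L)$ gives $P_\lambda\ge(1-\alpha L/2)r$ on $K$. Conversely, an atom with $g^2=2Lr$ has $P_\lambda/\lambda\le(1-\alpha L/2)^2r$ for every $\lambda$. Thus

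$$V(\sigma^2)=\frac{4\sigma^2}{(2-\alpha L)^2}.$$

If $\alpha L\ge2$, all such atoms are feasible and $\Omega=\infty$.

### 4.2 Truncated Model (SPS)

Let $\bar\alpha=\alpha+1/L$. Minimizing $\hat\delta_1$ over $h\in[0,1]$ gives the rule

$$h^\star(r,g)=\min\Big\{1,\ \frac1{\bar\alpha}\Big(\frac r{g^2}+\frac1{2L}\Big)\Big\},$$

which is SPS when $L=\infty$.

**Lemma 4.1.** *Let $G<\infty$. The rule $h^\star$ has the smallest error floor among all rules satisfying (H2), namely*

$$\Omega^\star=\begin{cases}\alpha L\sigma^2,&\sigma^2\le G^2/(2L^2\bar\alpha),\\[2pt] G\sigma\sqrt{2\bar\alpha}-\dfrac{G^2}{2L}-\sigma^2,&G^2/(2L^2\bar\alpha)\le\sigma^2\le\bar\alpha G^2/2,\\[2pt] A/2,&\sigma^2\ge\bar\alpha G^2/2.\end{cases}$$

*For $L=\infty$ and fixed $\alpha$, SPS is the only rule that attains $\Omega^\star$ for all $G$ and $\sigma$.*

> **Takeaway:** On Lipschitz losses, SPS and SGD have the same floor up to $\alpha=2\sigma^2/G^2$. Beyond that point the floor of SPS is $G\sigma\sqrt{2\alpha}-\sigma^2$, and no rule in the class does better.

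### 4.3 Power Models (NGN and Lambert-W)

For $p\in[1,\infty)$, consider

$$f_{x_t}(y,s_t)=f_t\Big(1+\frac{\langle g_t,y-x_t\rangle}{p\,f_t}\Big)_+^p,$$

with the exponential model as the limit $p=\infty$. For $p>1$, these are instances of the generalized NGN construction of Schaipp et al. (2026, App. D). The values $p=1,2,\infty$ give SPS, NGN and their Lambert-W step.

The model is non-decreasing in $p$. Hence **the stability index is non-increasing in $p$**, and it never exceeds $\min\{\delta_t^{\rm SGD},f_t\}$.

For $p>1$, the optimality condition of the proximal step reads

$$h=h_p(w):=(1-w/p)^{p-1},\qquad w=\alpha hg^2/r,$$

with $h_\infty(w)=e^{-w}$. Here $w$ is the ratio of the step taken to the uncapped Polyak step. The map $w\mapsto w/h_p(w)$ is an increasing bijection from $[0,p)$ to $[0,\infty)$, so (H2) holds.

**Theorem 4.2 (Lipschitz losses).** *Let $G<\infty$, $L=\infty$ and $p\in(1,\infty]$. Let $w$ be the unique solution in $(0,\min\{p,2\})$ of*

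$$A\,h_p(w)^2\Big(\frac1w-\frac12\Big)=\sigma^2.$$

*Then*

$$\boxed{\Omega=\frac{A\,h_p(w)}{w}-\sigma^2.}$$

*For fixed $G$ and $\sigma$, the floor has the asymptotics listed in Section 4.4. The floor of NGN exceeds that of SGD if and only if $A<(1+\sqrt5)\sigma^2$.*

This does not contradict the convex theorems of Schaipp et al., which assume a lower model. They note that this assumption is restrictive for NGN. Theorem 4.2 shows that it cannot be dropped: the SGD bound that their Appendix B.1 transfers to NGN fails on general convex Lipschitz losses.

The linear growth for $p=\infty$ can be checked by hand. On $f(x)=G|x|$, the Lambert-W step cycles between $\pm\alpha G/(2e^2)$, with loss $A/(2e^2)$.

**Theorem 4.3 (Smooth losses).** *Let $G=\infty$ and $L<\infty$. If $1<p\le2$, then $\Omega<\infty$ for every $\alpha$. If $p>2$, then $\Omega<\infty$ if and only if*

$$\alpha L<\min_{2<w<p}\frac{w}{(w-2)\,h_p(w)}.$$

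*For the Lambert-W step, the right-hand side is $(2+\sqrt3)e^{1+\sqrt3}$.*

> **Takeaway:** NGN is the largest power model whose floor is sublinear in $\alpha$ on Lipschitz losses. It is also the largest whose floor is finite for all $\alpha$ on smooth losses.

### 4.4 Summary

The table gives the leading term of $\Omega$ on Lipschitz losses. The stability index is non-increasing from top to bottom.

| Method | $\alpha\to0$ | $\alpha\to\infty$ |
|---|---|---|
| SGD | $A/2$ | $A/2$ |
| SPS ($p=1$) | $A/2$ | $\sigma\sqrt{2A}$ |
| $1<p<2$ | $(\frac32-\frac1p)A$ | $\sigma\sqrt{2A/(p(2-p))}$ |
| NGN ($p=2$) | $A$ | $(\sigma^2A^2/4)^{1/3}$ |
| $2<p<\infty$ | $(\frac32-\frac1p)A$ | $\frac12(1-\frac2p)^{p-1}A$ |
| Lambert-W ($p=\infty$) | $3A/2$ | $A/(2e^2)$ |

From SPS downwards, both columns increase strictly in $p$. Of any two power models, the one with the smaller stability index therefore has the larger floor, for all sufficiently large and all sufficiently small $\alpha$.

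## 5 Conclusion

The stability index has an exact counterpart, the dual index, which determines the error floor of every rule satisfying (H2). On Lipschitz losses the two indices agree for SGD and SPS. For models above the truncated one, they move in opposite directions.

Three questions remain open. One is the exact error at a finite horizon. Another is how much of the floor can be realized in a given dimension. A third is whether rules with momentum admit a similar reduction to one step.

## A Missing Proofs

### A.1 Proof of Lemma 3.5

We choose parameters in this order: a small probability $\pi_0$, a small $\eta\in(0,1/5]$, a large $M$, a large scale $Z$, and a large dimension $n$. Constants in $O(\cdot)$ may depend on everything chosen before $Z$, but not on $Z$ or $n$. Sums over $i$ run from $1$ to $m$.

**Step 1: the problem.** Define the smoothed hinge

$$J(u)=\begin{cases}0,&u\le-\eta,\\ (u+\eta)^2/(4\eta),&|u|\le\eta,\\ u,&u\ge\eta.\end{cases}$$

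For $x=(z,y)\in\mathbb R\times\mathbb R^n$, put

$$\tau=\frac zZ,\qquad v=\frac yZ,\qquad\nu=\sqrt{\eta^2+\|v\|^2/\eta^2},\qquad Q=\nu+J(\tau-\nu),$$

and let $\theta=J'(\tau-\nu)\in[0,1]$.

The function $Q$ is convex in $(\tau,\nu)$ and non-decreasing in $\nu$, so it is convex in $(\tau,v)$. Its gradient in $(\tau,v)$ is bounded and Lipschitz, with constants depending only on $\eta$. It equals $\eta$ at the origin, and

$$0\le Q-\max\{\tau,\nu\}\le\eta,\qquad\partial_\tau Q=\theta,\qquad0\le\langle\nabla_vQ,v\rangle\le(1-\theta)\nu. \tag{5}$$

The sample losses are as follows.

| Sample | Probability | Loss |
|---|---|---|
| main | $1-\pi_0-M^{-2}$ | $\ell_i(\langle e,y\rangle+c_iQ)$ |
| push | $\pi_0$ | $(b/\pi_0)\,J(1+\eta-\tau)$ |
| reset | $M^{-2}$ | $M\,J(1+\eta-\tau)$ |

In a main sample, $i$ is drawn with probability $\pi_i$. Independently, $e$ is uniform on the $2n$ signed coordinate vectors.

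All losses are convex and non-negative. A main loss is $(G'+O(1/Z))$-Lipschitz and $(L'+O(1/Z))$-smooth. For the other two losses, both constants are $O(1/Z)$. Jensen's inequality over $e$ gives

$$f(x)\ge(1-\pi_0-M^{-2})\sum_i\pi_i\ell_i(c_iQ)+b\,J(1+\eta-\tau). \tag{6}$$

The right-hand side is coercive, because $c_i>0$ and each $\ell_i$ is unbounded. Thus (H1) holds for large $Z$. For small $\eta$ and large $M$,

$$f_\star\le f(0)\le\sum_i\pi_i\ell_i(c_i\eta)+(1+\eta)(b+1/M)\le\sum_i\pi_i\ell_i(0)+b+\varepsilon.$$

By (6), it remains to keep $\tau_t$ near $1$.

**Step 2: one iteration.** Let $\rho=\|v\|^2/2$, and write $\Delta$ for the change in one iteration. For a main sample, set

$$a=\alpha\,h(f_t,\|g_t\|)\,\ell_i'(\langle e,y\rangle+c_iQ)\in[0,\alpha G'].$$

Then $\Delta v=-ae/Z-ac_i\nabla_vQ/Z^2$, and

$$Z^2\Delta\tau=-ac_i\theta,\qquad Z^2\Delta\rho=-a\langle e,y\rangle-ac_i\langle\nabla_vQ,v\rangle+\tfrac12a^2+O(1/Z). \tag{7}$$

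Push and reset samples leave $v$ unchanged and never decrease $\tau$. For $\tau\in[-1,1]$, their losses lie in a compact subset of $(0,\infty)$ that does not depend on $Z$, and their gradients are $O(1/Z)$. By (H2), uniformly in such $\tau$ as $Z\to\infty$,

$$Z^2\Delta\tau\to\alpha b/\pi_0\quad\text{(push)},\qquad Z^2\Delta\tau\to\alpha M\quad\text{(reset)}. \tag{8}$$

An iteration decreases $\tau$ by at most $O(Z^{-2})$. It does not decrease $\tau$ when $\tau\le0$, since then $\theta=0$. As $\tau_1=0$, we have $\tau_t\ge-1$ for all $t$ when $Z$ is large.

**Step 3: a potential with positive drift.** Choose a Lipschitz function $\omega(\rho)\in[0,1]$ that equals $1$ when $\nu\le1+\eta$ and $0$ when $\nu\ge1+2\eta$. Define

$$W=\tau+\chi(\rho),\qquad\chi(\rho)=\int_0^\rho\omega.$$

Since $\rho\le\eta^2\nu^2/2$, we have $0\le\chi\le\eta^2(1+2\eta)^2/2\le\eta/4$. Set

$$\varepsilon_0=\tfrac12\Big(\alpha b-\big(\textstyle\sum_i\pi_i\kappa_i\big)_+\Big)>0,\qquad C=\max_i|\kappa_i|+\frac{\alpha b}{\pi_0}+\varepsilon_0,\qquad\beta=\frac{\varepsilon_0}{2C^2}.$$

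These constants do not depend on $\eta$, $M$, $Z$ or $n$. We claim that

$$\mathbb E\big[e^{-\beta Z^2\Delta W}\mid x_t\big]\le1\qquad\text{whenever }\tau_t\in[1-\eta,1]. \tag{9}$$

Fix such an $x_t$ and write $\omega=\omega(\rho_t)$. Define

$$Y=\begin{cases}-\omega\kappa_i-\varepsilon_0,&\text{main sample of type }i,\\ \alpha b/\pi_0-\varepsilon_0,&\text{push},\\ -\varepsilon_0,&\text{reset}.\end{cases}$$

Then $\mathbb EY\ge\varepsilon_0$ and $|Y|\le C$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$\mathbb Ee^{-\beta Y}\le1-\beta\varepsilon_0/2.$$

By (8), $Z^2\Delta W\ge Y$ for push and reset samples when $Z$ is large. For main samples there are three cases.

*(a) $\nu\ge1+3\eta$.* Here $\theta=\omega=0$. Also $\Delta\nu=O(1/Z)$, so $\nu$ stays above $1+2\eta$. Hence $Z^2\Delta W=0\ge Y$.

*(b) $\nu<1+3\eta$ and $|\langle e,y\rangle|\le\eta$.* By (5), the argument $\zeta=\langle e,y\rangle+c_iQ$ satisfies $|\zeta-c_i|\le(1+4c_i)\eta$. The sample loss is $\ell_i(\zeta)$, and the gradient norm is $\ell_i'(\zeta)(1+O(1/Z))$.

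We have $\ell_i(c_i)>0$, because $\ell_i\ge0$ and $\ell_i'(c_i)>0$. By continuity of $h$, the value $a$ is therefore as close to $a_i$ as we wish once $\eta$ is small and $Z$ is large. From (5) and (7),

$$Z^2(\Delta\tau+\Delta\rho)\ge-a\eta-ac_i(1+3\eta)+\tfrac12a^2-O(1/Z)\ge-\kappa_i-\varepsilon_0/2.$$

If $\theta>0$, then $\nu<\tau+\eta\le1+\eta$, so $\omega=1$. Thus $\Delta\tau=\omega\Delta\tau$ always. Since $\Delta\rho=O(Z^{-2})$,

$$\Delta W=\omega(\Delta\tau+\Delta\rho)+O(Z^{-4}).$$

This gives $Z^2\Delta W\ge Y$ for large $Z$.

*(c) $\nu<1+3\eta$ and $|\langle e,y\rangle|>\eta$.* Here $\|y\|\le Z\eta\nu\le Z$, so this case has probability at most $Z^2/(n\eta^2)$. We always have $\Delta W\ge-\eta/4-O(Z^{-2})\ge-1$. The contribution to (9) is therefore at most $e^{\beta Z^2}Z^2/(n\eta^2)$. We choose $n$ last, so that this is at most $\beta\varepsilon_0/2$.

Adding the contributions proves (9).

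**Step 4: escapes are rarer than returns.** Let $E_k$ be the event that $\tau_k\in[1-\eta/4,1]$ and that $(\tau_j)_{j\ge k}$ first leaves $[1-\eta,1]$ through the lower end. On $E_k$, the potential has dropped by at least $\eta/2$ at the exit time. By (9), the process $e^{-\beta Z^2(W_j-W_k)}$, stopped at the exit, is a non-negative supermartingale. Its maximal inequality gives

$$\mathbb P(E_k)\le e^{-\beta\eta Z^2/2}.$$

By (8), a reset raises $\tau$ by at least $\alpha M/(2Z^2)$ while $\tau\le1$. Since $\tau\ge-1$, a block of

$$N_1=\lceil5Z^2/(\alpha M)\rceil$$

consecutive resets forces a visit to $\{\tau>1\}$. A given block consists entirely of resets with probability $M^{-2N_1}$. Among $N_2=\lceil ZM^{2N_1}\rceil$ disjoint blocks, at least one does so with probability at least $1-e^{-Z}$.

Let $t>N_1N_2$. Suppose that $\tau$ exceeds $1$ at some time in $[t-N_1N_2,t]$ and that $\tau_t<1-\eta$. Let $k-1$ be the last such time. Downward steps are $O(Z^{-2})$, so $\tau_k\in[1-\eta/4,1]$, and $E_k$ occurs. A union bound over $k$ yields

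$$\mathbb P(\tau_t<1-\eta)\le e^{-Z}+N_1N_2\,e^{-\beta\eta Z^2/2}.$$

Now

$$\ln(N_1N_2)=\frac{10\ln M}{\alpha M}Z^2+O(\ln Z).$$

Choose $M$ so that $10\ln M/(\alpha M)\le\beta\eta/4$. For large $Z$, the probability above is then at most $\eta$ for all $t>N_1N_2$. Together with $\tau_t\ge-1$, this gives $\mathbb E\tau_t\ge1-3\eta$ for these $t$.

**Step 5: the loss.** By (5) and (6),

$$f(x)\ge\varphi(\tau):=(1-\pi_0-M^{-2})\sum_i\pi_i\ell_i(c_i\tau).$$

The function $\varphi$ is convex and non-decreasing, and $\tau$ is linear in $x$. By Jensen's inequality, both limits in (4) are at least $\varphi(1-3\eta)$. This is at least $\sum_i\pi_i\ell_i(c_i)-\varepsilon$ when $\pi_0$, $\eta$ and $1/M$ are small. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Regard the progress as a function of $h\in[0,1]$:

$$P_\lambda[h]=h\Big(r+\frac{g^2}{2L}\Big)-\Big(\alpha+\frac1{\lambda L}\Big)\frac{h^2g^2}2.$$

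For $g>0$, the unique maximizer of $P_1[h]$ is $h^\star$, with value

$$P^\star(r,g)=\begin{cases}r-\alpha g^2/2,&r\ge(\alpha+\frac1{2L})g^2,\\ \frac1{2\bar\alpha}\big(\frac rg+\frac g{2L}\big)^2,&\text{otherwise.}\end{cases}$$

On $K$ this is non-increasing in $g$. Its minimum over $g$ is attained at $\bar g(r)=\min\{G,\sqrt{2Lr}\}$ and equals

$$\Phi(r)=\begin{cases}r/(L\bar\alpha),&r\le G^2/(2L),\\ \frac1{2\bar\alpha}\big(\frac rG+\frac G{2L}\big)^2,&G^2/(2L)\le r\le(\alpha+\frac1{2L})G^2,\\ r-A/2,&\text{otherwise.}\end{cases}$$

Values and slopes agree at the junctions, so $\Phi$ is convex and increasing. For the rule $h^\star$, Jensen's inequality and the constraint $\lambda=1$ give $V(\sigma^2)\le r_0:=\Phi^{-1}(\sigma^2)$.

For an arbitrary rule and $\lambda\ge1$,

$$P_\lambda[h]/\lambda\le P_1[h/\lambda]\le P^\star.$$

The single atom $(r_0,\bar g(r_0))$ is therefore feasible, and $V(\sigma^2)\ge r_0$. Inverting $\Phi$ and applying Theorem 3.4 gives the formula.

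Finally, let $L=\infty$ and suppose that $h(r,g)\ne h^\star(r,g)$ at some point, necessarily with $r,g>0$. Take $G=g$ and $\sigma^2=P^\star(r,g)$, so that $r_0=r$. Then $P_1(r,g)<\sigma^2$. By continuity, the atom $(r+\varepsilon,g)$ is feasible for small $\varepsilon>0$, so the rule is not optimal. ∎

**Proof of Theorem 4.2.** Write $h=h_p(w)$, $q=1/p$ and $P=P_1$. The function $h^2(1/w-1/2)$ decreases strictly from $\infty$ to $0$ on $(0,\min\{p,2\})$. The equation in the theorem thus has a unique solution, which we call $w_0$.

For $g>0$ we have $P(r,g)=\alpha g^2\,\Pi(r/(\alpha g^2))$, where $\Pi$ is given parametrically by

$$u=\frac hw,\qquad\Pi(u)=h^2\Big(\frac1w-\frac12\Big),\qquad0<w<p.$$

Here $u$ decreases from $\infty$ to $0$, and $\Pi$ extends continuously by $\Pi(0)=0$. Using $dh/dw=-(1-q)h/(1-qw)$, we obtain

$$\Pi'(u)=h\,\frac{1+(2-3q)w-(1-q)w^2}{1+(1-2q)w},\qquad\frac{d}{dw}\Pi'(u)=-\frac{(1-q)\,h\,w\,\Gamma(w)}{(1-qw)\,(1+(1-2q)w)^2},$$

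where

$$\Gamma(w)=5-4q+(2-10q+6q^2)w-(1-2q)w^2.$$

The denominators are positive on $(0,p)$, so $\Pi''$ has the sign of $\Gamma$.

*Case $p\le2$.* The polynomial $\Gamma$ is convex, with

$$\Gamma(p)=\frac{(2q-1)(1-q)^2}{q^2}\ge0,\qquad\Gamma'(p)=-\frac{2(1-q)(3q^2-2q+1)}{q}<0.$$

Hence $\Gamma>0$ on $(0,p)$, and $\Pi$ is convex. Put $u_c=u_2=0$.

*Case $p>2$.* The polynomial $\Gamma$ is concave, with $\Gamma(0)>0$ and $\Gamma(2)=(5-6q)(1-2q)>0$. Let $u_2=h_p(2)/2$. There is then $u_c\in[0,u_2)$ such that $\Pi$ is concave on $[0,u_c]$ and convex on $[u_c,\infty)$.

In both cases $\Pi(u_2)=0$. Let $u\mapsto ku-\mu$ be the tangent to $\Pi$ at $u_0=h_p(w_0)/w_0>u_2$. It lies below $\Pi$ on $[u_c,\infty)$, so

$$ku_2-\mu\le0<\sigma^2/A=ku_0-\mu.$$

This forces $k>0$ and $\mu\ge0$. The tangent is therefore below $\Pi$ at both $0$ and $u_c$, and by concavity on all of $[0,u_c]$. Also $k\le\lim_{u\to\infty}\Pi'(u)=1$.

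It follows that $P(r,g)\ge kr-\mu A$ on $K$, including at $g=0$, where $P=r$. Every feasible distribution thus has

$$\mathbb E[r]\le(\sigma^2+\mu A)/k=Au_0.$$

The atom $(Au_0,G)$ is feasible and attains this value. So $V:=V(\sigma^2)=Ah_p(w_0)/w_0$, and Theorem 3.4 gives the formula.

For the asymptotics, write $w=w_0$. As $\alpha\to\infty$, we have $w\to\min\{p,2\}$.

- For $p<2$, use the identity $V^2=2A\sigma^2/(w(2-w))$.
- For $p=2$, we have $h=1-w/2$ and $\sigma^2=Ah^3/w$, so $V^3=A^2\sigma^2/w^2$.
- For $p>2$, we have $V/A\to h_p(2)/2$.

As $\alpha\to0$, we have $w\to0$ and

$$\frac\Omega A=\frac{h(1-h)}w+\frac{h^2}2\ \to\ \frac32-\frac1p.$$

For NGN, $\Omega/A=h(1+h)/2$, and $\sigma^2/A=h^3/(2(1-h))$ is increasing in $h$. Hence $\Omega>A/2$ if and only if $h>(\sqrt5-1)/2$. This is equivalent to $\sigma^2/A>(\sqrt5-1)/4$, that is, to $A<(1+\sqrt5)\sigma^2$. ∎

**Proof of Theorem 4.3.** With $h=h_p(w)$, we have $P_\lambda=r\,k_\lambda(w)$, where

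$$k_\lambda(w)=h\Big(1-\frac w2\Big)+\Big(1-\frac h\lambda\Big)\frac w{2\alpha L}.$$

The constraint $g^2\le2Lr$ restricts $w$ to the compact interval $I=\{w\in[0,p):w/h_p(w)\le2\alpha L\}$. For each $w\in I$, every $r>0$ is possible. As $\lambda\to\infty$, the functions $k_\lambda$ increase uniformly on $I$ to

$$k_\infty(w)=h\Big(1-\frac w2\Big)+\frac w{2\alpha L}.$$

If $k_\infty>0$ on $I$, then $k_\lambda\ge c>0$ on $I$ for some finite $\lambda$, and $V(\sigma^2)\le\lambda\sigma^2/c$. If $k_\infty(w)\le0$ for some $w\in I$, then atoms with this $w$ and arbitrarily large $r$ are feasible, so $V(\sigma^2)=\infty$.

Now $k_\infty(w)\le0$ holds exactly when $w>2$ and

$$\alpha L\ge\frac{w}{(w-2)h_p(w)}.$$

This is impossible for $p\le2$. For $p>2$, the right-hand side diverges at both ends of $(2,p)$. Its minimizer $w_\star$ satisfies

$$\frac2{w_\star(w_\star-2)}=\frac{1-1/p}{1-w_\star/p}\ge1.$$

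Thus $w_\star\le1+\sqrt3$, with equality for $p=\infty$. Once $\alpha L$ reaches the minimum, we have $w_\star/h_p(w_\star)\le(w_\star-2)\alpha L\le2\alpha L$, so $w_\star\in I$. Together with Theorem 3.4, this proves the criterion. For $p=\infty$, the minimum is

$$\frac{1+\sqrt3}{\sqrt3-1}\,e^{1+\sqrt3}=(2+\sqrt3)\,e^{1+\sqrt3}.\qquad∎$$
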